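# Why Pyramids: Optimal Statistical Efficiency of Wide Multilayer Networks of Noisy Binary Latent Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep discrete latent structure is interpretable only if it can be learned from a realistic amount of data. Known identifiability conditions lead to pyramid-shaped networks, but they do not show that this shape is needed. We study layered networks of binary units whose conditional probabilities lie in $[\delta,1-\delta]$, and compare the observed data with complete data that also record every latent variable. The answer depends on the widths through one number $\Gamma$, the largest ratio of the number of units above a layer to the width of that layer. In the limit of wide layers, we find in closed form the best attainable Fisher efficiency for the response probabilities, when the equalities among them are known. It equals one up to a critical $\Gamma$ and then decays like $1/\Gamma$. For every $\delta<1/2$, we also show that each sufficiently wide shape with bounded $\Gamma$ carries a bounded-degree network whose entire probability tables are globally recoverable with a constant loss of efficiency. So for wide layers, geometrically shrinking widths are necessary and sufficient for the existence of networks whose efficiency does not vanish with depth. For bounded-degree Bayesian Pyramids satisfying a margin condition and a Kesten–Stigum condition, the method gives dimension-free stability with unknown depth, widths and graph, and dimension-free posterior contraction per unit when the graph is known.

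## 1 Introduction

Multilayer models with discrete latent variables are used to extract features at several resolutions from genetic sequences, test responses and text. Such features deserve interpretation only if another sample, or another analyst, would lead to the same ones. Identifiability is the usual formal version of this requirement.

Gu and Dunson (2023) introduced *Bayesian Pyramids* and studied their identifiability when every binary latent variable has three pure children, that is, children with no other parent. Each layer is then at least three times as wide as the one above it. They took this as guidance for designing deep architectures, and later identifiability theorems also lead to shrinking layers (Lee and Gu, 2025).

Two questions remain. First, the conditions are only sufficient, so the pyramid could be a product of the proof technique. Second, identifiability concerns exactly equal distributions. It allows very different latent structures to give almost the same distribution once the network is large.

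We answer both questions by measuring how much statistical information is lost when the latent layers are hidden. Throughout, all units are binary and have conditional probabilities in $[\delta,1-\delta]$. For widths $K_0,\dots,K_D$, with the data in layer $0$, put

$$\Gamma=\max_{0\le m<D}\frac{K_{m+1}+\cdots+K_D}{K_m}.\tag{1}$$

A family of shapes has bounded $\Gamma$ exactly when its widths shrink geometrically, up to a constant factor.

Our first result is an explicit upper bound $\Psi_\delta(\Gamma)$ on the Fisher efficiency of every network. With the equalities among response probabilities known, the bound is attained in the limit of wide layers. A bound of the same order holds for the intercepts of a sigmoid belief network, even if all its other parameters are known.

Our second result is a converse for a much stronger, global notion of efficiency, in which every table entry is unknown. Every sufficiently wide shape with bounded $\Gamma$ carries a sparse network whose global efficiency is bounded below. This holds even if each layer is only 1% wider than the one above and each unit is corrupted with probability 0.49. Thus the pyramid is necessary, while the ratio three is not, and no critical ratio above one takes its place.

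The inequality behind the second result also applies to bounded-degree Bayesian Pyramids with sufficiently informative pure children. It gives quantitative versions of identifiability and posterior consistency for them.

Section 2 defines the model and the two notions of efficiency, and reviews related work. Section 3 presents the main theory. Section 4 draws the consequences for Bayesian Pyramids, and Section 5 discusses limitations. All proofs are in the Supplement.

## 2 Multilayer Binary Networks and Their Efficiency

### 2.1 Networks and Shapes

A *network* $\theta$ has layers $V_0,\dots,V_D$ of widths $K_m=|V_m|$. Each unit $u\in V_m$ has a value $X_u\in\{-1,1\}$ and a possibly empty parent set $\mathrm{pa}(u)\subseteq V_{m+1}$. Top units have no parents. Given the higher layers, the units of a layer are independent, with

$$\mathbb E[X_u\mid\text{higher layers}]=f_u(X_{\mathrm{pa}(u)}).$$

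We call $f_u$ the *table* of $u$. Only $\mathbf y=X_{V_0}$ is observed, and $p=K_0$. Write $P_\theta$ for the law of $\mathbf y$ and $P^{\rm c}_\theta$ for the law of all units.

Fix $0<\delta<1/2$. The network is *$\delta$-noisy* if $|f_u|\le1-2\delta$ for all $u$. It has *degree at most $\Lambda$* if each unit has at most $\Lambda$ parents and at most $\Lambda$ children. Sigmoid belief networks (Neal, 1992) are networks in this sense. So are Bayesian Pyramids with binary data and a binary root.

The *shape* of $\theta$ is $(K_0,\dots,K_D)$, and we call (1) its *load*. Put $\bar K_m=\sum_{l\ge m}K_l$. If $\Gamma\le\gamma$ and $r=\gamma/(1+\gamma)$, then

$$\bar K_m\le(1+\gamma)K_m,\qquad \bar K_{m+1}\le r\bar K_m,\tag{2}$$

so $K_{m+j}\le(1+\gamma)r^jK_m$. Conversely, if $K_{m+j}\le Ar^jK_m$ for all $m,j$ and some $r<1$, then $\Gamma\le Ar/(1-r)$. Bayesian Pyramids with three pure children have $\Gamma<1/2$. Networks of constant width have $\Gamma=D$.

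### 2.2 Local and Global Efficiency

First suppose that, as in a constrained latent class model, we know which entries of each table are equal. The parameters are then the distinct values of each table. With $\xi_u=X_u-f_u(X_{\mathrm{pa}(u)})$, the complete-data scores are

$$S=\sum_u a_u\big(f_u(X_{\mathrm{pa}(u)})\big)\,\xi_u,\tag{3}$$

where the $a_u$ are arbitrary real functions. The observed-data score is $\mathbb E[S\mid\mathbf y]$.

**Definition 1 (Local Efficiency).** For a $\delta$-noisy network, $e_{\rm loc}(\theta)$ is the minimum of $\mathbb E\{\mathbb E[S\mid\mathbf y]^2\}/\mathbb ES^2$ over the nonzero scores (3).

So $1/e_{\rm loc}$ is the largest factor by which hiding the latent layers increases a Cramér–Rao bound. Also, $1-e_{\rm loc}$ is the fraction of missing information that governs the local rate of the EM algorithm (Dempster et al., 1977).

Next let all table entries be unknown. Exchanging the two labels of a latent unit leaves $P_\theta$ unchanged. We call this a *flip*, and write $\theta^\sigma$ for the result of a set $\sigma$ of flips.

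**Definition 2 (Global Efficiency).** For a $\delta$-noisy network,

$$e_{\rm glob}(\theta)=\inf_{\theta'}\frac{\mathrm{KL}(P_{\theta'}\,\|\,P_\theta)}{\min_\sigma\mathrm{KL}(P^{\rm c}_{\theta'^\sigma}\,\|\,P^{\rm c}_\theta)}.$$

The infimum is over all networks $\theta'$ on the graph of $\theta$, with arbitrary tables, for which the denominator is positive.

Letting $\theta'$ tend to $\theta$ along a score shows that $e_{\rm glob}\le e_{\rm loc}\le1$. Positive global efficiency implies that $\theta$ is identifiable up to flips.

For lower bounds we use a parameter distance and the Bhattacharyya divergence,

$$d(\theta,\theta')^2=\min_\sigma\sum_u\|f_u-f_u'^{\,\sigma}\|_\infty^2,\qquad \mathcal B(\theta,\theta')=-\log\sum_{\mathbf y}\sqrt{P_\theta(\mathbf y)P_{\theta'}(\mathbf y)}.$$

By Jensen's inequality, every distribution $Q$ satisfies

$$2\mathcal B(\theta,\theta')\le\mathrm{KL}(Q\,\|\,P_\theta)+\mathrm{KL}(Q\,\|\,P_{\theta'}).\tag{4}$$

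By the chain rule, the denominator in Definition 2 is at most $d^2/\{4\delta(1-\delta)\}$. Taking $Q=P_{\theta'}$ in (4), we see that

$$d(\theta,\theta')^2\le C\,\mathcal B(\theta,\theta')\quad\text{for all }\theta'\text{ on the graph of }\theta\tag{5}$$

implies $e_{\rm glob}(\theta)\ge8\delta(1-\delta)/C$.

### 2.3 Connections to Earlier Work

Identifiability proofs for discrete latent layers usually rest on Kruskal's theorem (Kruskal, 1977; Allman et al., 2009). Developments after Gu and Dunson (2023) include Gu (2022), Lee and Gu (2025), Zhang et al. (2026) and Feldman and Gu (2026). Their identifiability theorems concern equal distributions. The robust Kruskal theorem of Bhaskara et al. (2014) has constants polynomial in the number of latent classes, which here is $2^{K_m}$.

Bounds on Fisher information in terms of bits or mutual information are due to Barnes et al. (2020) and Barnes and Özgür (2021). Proposition 1 applies their idea inside a network. Theorem 1 sharpens it to an exact law, using Shannon's source and channel coding theorems for attainability.

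The survival of a single bit through noisy layers is a classical subject (von Neumann, 1956; Evans and Schulman, 1999). On trees, linear reconstruction is governed by the Kesten–Stigum condition and by effective resistance (Kesten and Stigum, 1966; Evans et al., 2000). On general layered graphs, width logarithmic in the depth suffices (Makur et al., 2020), so the survival of a bit needs no pyramid. We borrow majority restoration and the resistance recursion from this literature.

The closest quantitative results concern latent trees. Mossel (2004) linked their learnability to the reconstruction of hidden states. Roch and Sly (2017) used reconstructed states to build tests whose error is exponentially small in a combinatorial distance between trees with discretized branch lengths. Our Lemma 2 follows that strategy. Clancy et al. (2025) bounded the likelihood Hessian of symmetric binary trees, independently of size, under sufficiently small noise. We allow multiple parents and continuous, asymmetric tables, and our main question is which shapes permit efficient learning at all.

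## 3 Efficiency and the Pyramid Shape

### 3.1 The Optimal Local Efficiency

Let $h(q)=-q\log q-(1-q)\log(1-q)$. The score for a shift in the logistic intercept of $u$ is $\xi_u/2$. When all other parameters are known, its efficiency is

$$e_u=\mathbb E\{\mathbb E[\xi_u\mid\mathbf y]^2\}/\mathbb E\xi_u^2.$$

**Proposition 1.** *In every $\delta$-noisy network and for every $m<D$,*

$$\sum_{l>m}\sum_{u\in V_l}e_u\le\frac{\log2-h(\delta)}{2\delta(1-\delta)}\,K_m .$$

The units above a layer therefore share an information budget proportional to its width, and some intercept has efficiency $O(1/\Gamma)$. No choice of graph, weights or link function avoids this.

**Remark 1.** For $m\ge1$, the proof allows observed data of any type. If the top units are left out of the sum, it also allows any law for the top layer, such as a latent class model.

We now determine the optimum exactly. For $\gamma>0$, define $t\in[0,\delta)$ and $\Psi_\delta(\gamma)$ by

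$$h(t)=\max\Big\{0,\ h(\delta)-\frac{\log2-h(\delta)}{\gamma}\Big\},\qquad \Psi_\delta(\gamma)=1-\frac{t(1-t)}{\delta(1-\delta)}.\tag{6}$$

**Theorem 1 (Optimal Local Efficiency).** *Let $0<\delta<1/2$.*

*(a) Every $\delta$-noisy network with load $\Gamma$ has $e_{\rm loc}\le\Psi_\delta(\Gamma)$.*

*(b) For all $\gamma,\varepsilon>0$ there is $K_*$ such that every shape, of any depth, with $\Gamma\le\gamma$ and all widths at least $K_*$ carries a $\delta$-noisy network with $e_{\rm loc}\ge\Psi_\delta(\gamma)-\varepsilon$.*

For wide layers, the depth and the individual widths thus affect the optimum only through $\Gamma$. Hiding the latent layers can be asymptotically free exactly when $(1+\Gamma)h(\delta)\le\log2$. With ratio three, this holds at every depth if $\delta\le0.17$. At the other extreme,

$$\Psi_\delta(\Gamma)\sim\frac{(1-2\delta)\{\log2-h(\delta)\}}{\delta(1-\delta)\log\{(1-\delta)/\delta\}}\cdot\frac1\Gamma\qquad(\Gamma\to\infty).$$

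The networks in part (b) are fully connected, and the result relies on the equalities among table entries being known. The next two subsections remove both features, at the cost of a smaller constant.

### 3.2 A Global Inequality for Readable Networks

A unit is a *pure descendant* of $v$ if it has a parent, and each of its parents is $v$ or a pure descendant of $v$. Distinct units of one layer have disjoint sets of pure descendants. For a pure descendant $u$ we write $\mathbb E[X_u\mid X_v]=a_{vu}+\lambda_{vu}X_v$.

**Definition 3 (Readable Set).** A set $G\supseteq V_0$ of units is *$\Lambda$-readable* if the following hold.

- **(R1) Relays.** Each latent $v\in G$ has a nonempty set $\mathcal A(v)$ of pure descendants, its *relays*. They lie in one layer, at most $\Lambda$ layers below $v$, and no two share an ancestor below $v$. No unit is a relay of two units. The numbers defined by
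$$R_v=0\quad(v\in V_0),\qquad \frac1{R_v}=\sum_{u\in\mathcal A(v)}\frac{\lambda_{vu}^2}{1+R_u}\quad(v\text{ latent})\tag{7}$$
are at most $\Lambda$.
- **(R2) Anchors.** Each latent $v\in G$ has a designated pure child $\ell(v)$, its *anchor*, with $|\lambda_{v\ell(v)}|\ge1/\Lambda$.
- **(R3) Witnesses.** The units of $G$ in each latent layer are partitioned into *blocks* of size at most $\Lambda$. Each block $B$ has two disjoint sets $U^+,U^-$ of children, its *witnesses*. They are not anchors, and all their parents lie in $B$. For each $v\in B$ there are configurations $x^+,x^-$ of $B$ with $x^\pm_v=\pm1$ that agree elsewhere, and functions $J_v^\pm$ of $X_{U^\pm}$, bounded by $\Lambda$, such that
$$\mathbb E[J^\pm_v\mid X_B]=\mathbb 1(X_B=x^\pm).$$

The *service units* are the anchors, the witnesses, and the units other than $v$ on directed paths from a latent $v\in G$ to its relays. We require all service units to lie in $G$.

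Relays carry a latent value down to the data. Witnesses ensure that a competing network must interpret the anchors in the same way.

**Example 1.** Suppose every latent unit has at least three pure children, and all pure children have $|\lambda_{vu}|\ge\lambda_0>0$. Use all pure children as relays, and use singleton blocks. One pure child is the anchor. Two others are the witnesses, each with $J^\pm_v=\{1\pm(X_u-a_{vu})/\lambda_{vu}\}/2$. The whole network is then readable whenever (7) is bounded. In particular, the Kesten–Stigum condition $3\lambda_0^2>1$ gives $R_v\le1/(3\lambda_0^2-1)$. The remaining children may have arbitrary tables.

**Theorem 2 (Dimension-Free Stability).** *Let $\theta$ be $\delta$-noisy with a $\Lambda$-readable set $G$. Let $\theta'$ be a network with the same observed layer that contains the units of $G$ in the same layers, and gives each service unit the same parents as $\theta$. Suppose both networks have degree at most $\Lambda$. Let $G^\circ$ consist of the units of $G$ whose parents in both networks lie in $G$. Then, after flips of $\theta'$,*

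$$\sum_{u\in G^\circ}\|f_u-f'_u\|_\infty^2\le C\,\mathcal B(\theta,\theta'),$$

*where $C$ depends only on $\delta$ and $\Lambda$.*

The competitor need not be noisy, readable or close to $\theta$, and both sides can be of order $p$. If $G$ contains all units, the theorem gives (5).

### 3.3 Sufficiency of Every Wide Pyramid Shape

**Theorem 3 (Global Efficiency).** *For every $0<\delta<1/2$ and $\gamma>0$ there are constants $K_*,\Lambda,C$ with the following property. Every shape, of any depth, with $\Gamma\le\gamma$ and all widths at least $K_*$ carries a $\delta$-noisy network of degree at most $\Lambda$ that satisfies (5).*

The shape need not be monotone, so some latent layers may be wider than the data layer.

**Remark 2.** Multiple parents are essential. Suppose each unit has at most one parent and $K_m=\kappa K_{m+1}$. Some top unit has at most $\kappa^D$ observed descendants. By Evans and Schulman (1999), its mutual information with the data is at most $\{\kappa(1-2\delta)^2\}^D\log2$. The proof of Proposition 1 then shows that efficiency vanishes exponentially if $\kappa(1-2\delta)^2<1$.

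Majority gates can protect a latent value from noise. The difficulty is that these gates are themselves latent and have unknown tables, so they need protection too. Our construction delays the protection of each unit by a fixed number of layers. Geometric growth then leaves enough room to protect them all.

Theorems 1(a) and 3 give the characterization.

**Corollary 1 (Pyramids Are Necessary and Sufficient).** *Fix $0<\delta<1/2$ and a sequence of shapes whose smallest widths tend to infinity. The following are equivalent.*

*(a) There are $A<\infty$ and $r<1$ such that $K_{m+j}\le Ar^jK_m$ for all $m,j$ in all the shapes.*

*(b) The shapes carry $\delta$-noisy networks with $\liminf e_{\rm loc}>0$.*

*(c) The shapes carry $\delta$-noisy networks of bounded degree with $\liminf e_{\rm glob}>0$.*

## 4 Consequences for Bayesian Pyramids

### 4.1 Stability with Unknown Depth, Widths and Graph

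Call a network a *regular pyramid* if it satisfies three conditions:

- It is $\delta$-noisy and has degree at most $\Lambda$.
- Every latent unit has at least three pure children.
- Every unit with parents has a parent configuration $x^*$ such that
$$|f_u(x)-f_u(x^*)|\ge2/\Lambda\quad\text{for all }x\ne x^*.\tag{8}$$

The margin (8) quantifies the inequality constraint of Gu and Dunson (2023), who take $x^*$ to be the all-ones configuration.

Two regular pyramids on the same observed variables can be compared from the bottom up. Match each observed unit with itself. Match two latent units, one from each network, if the matching so far is a bijection between their sets of pure children.

**Theorem 4 (Robust Identifiability).** *Let $\theta,\theta'$ be regular pyramids on the same observed variables, with any depths and widths. Suppose $\theta$ has all $R_v\le\Lambda$ in (7), with pure children as relays. There is $C=C(\delta,\Lambda)$ such that, with $\mathcal B=\mathcal B(\theta,\theta')$:*

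*(a) At most $C^m\mathcal B$ units in layer $m$ of the two networks are unmatched.*

*(b) After flips, $\sum_u\|f_u-f'_u\|^2_\infty\le C\mathcal B$, where the sum is over matched units whose parents in both networks are matched.*

*(c) If $\mathcal B<1/C$, the networks have the same depth, widths and graph, up to permutations within latent layers.*

**Remark 3.** The theorem applies under misspecification. Suppose the data follow an arbitrary law $Q$, and both $\mathrm{KL}(Q\|P_\theta)$ and $\mathrm{KL}(Q\|P_{\theta'})$ are at most $\varepsilon p$. Then $\mathcal B\le\varepsilon p$ by (4). If every unit below the top has a parent, then $K_m\ge p/\Lambda^m$, so the unmatched fraction of layer $m$ is at most $(C\Lambda)^m\varepsilon$. The two fits therefore share most units up to a depth of order $\log(1/\varepsilon)$.

This order is optimal. Deleting the layers above $m$ and making layer $m$ uniform costs at most $K_m\log2\le3^{-m}p\log2$ in divergence.

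### 4.2 Posterior Contraction

**Theorem 5 (Posterior Contraction).** *Let $\theta_0$ be a $\delta$-noisy network with $M$ units and degree at most $\Lambda$ that satisfies (5) with constant $C_0$. Put the uniform prior on the $\delta$-noisy tables on its graph. For every $n\ge1$ and independent observations from $P_{\theta_0}$,*

$$\mathbb E_{\theta_0}\int\frac{d(\theta_0,\theta)^2}{M}\,\Pi(d\theta\mid\mathbf y_1,\dots,\mathbf y_n)\le\frac{C(\delta,\Lambda,C_0)}{n}.$$

The theorem covers the networks of Theorem 3 and the pyramids $\theta$ of Theorem 4. The mean squared error per unit has the complete-data order $1/n$ at any depth, even when $p$ is much larger than $n$.

## 5 Discussion

The pyramid was proposed because it makes an identifiability argument work. For noisy binary networks it has an intrinsic justification. Every unit adds randomness that must be partly seen if its parameters are to be learned, and every lower layer must carry that information. The load $\Gamma$ measures this demand and, for wide layers, determines the best local efficiency.

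The upper bounds hold for all $\delta$-noisy networks. In contrast, Theorems 1(b) and 3 are existence results for purpose-built networks, and the constants in Theorem 3 are large. We do not determine the optimal dependence of global efficiency on $\Gamma$, or whether logistic tables alone suffice for every ratio above one. We also do not know whether the factor $C^m$ in Theorem 4(a) can be made constant. Finally, the results are statistical and do not provide an efficient algorithm for sampling the posterior.

# Supplement

## S.1 Proofs

### S.1.1 Proof of Proposition 1 and Theorem 1(a)

Fix $m$ and list the units above layer $m$ from the top down. Let $\mathcal F_u$ be generated by the units before $u$, and put

$$Q_u=\mathbb P(X_u=1\mid\mathcal F_u),\qquad\hat Q_u=\mathbb P(X_u=1\mid\mathcal F_u,\mathbf y).$$

Write $X_{>m}$ for the layers above $m$. The chain rule and the data-processing inequality give

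$$\sum_u\mathbb E[h(Q_u)-h(\hat Q_u)]=I(X_{>m};\mathbf y)\le I(X_{>m};X_{V_m})\le K_m\{\log2-h(\delta)\}.\tag{S.1}$$

Note that $\mathbb E[\xi_u\mid\mathcal F_u,\mathbf y]=2(\hat Q_u-Q_u)$. By the inequalities of Pinsker and Jensen, the term for $u$ is at least

$$2\,\mathbb E(\hat Q_u-Q_u)^2\ge\tfrac12e_u\,\mathbb E\xi_u^2\ge2\delta(1-\delta)e_u.$$

This proves Proposition 1.

For Theorem 1(a), put $e=e_{\rm loc}$ and define $\phi$ on $[0,1/4]$ by $\phi(q(1-q))=h(q)$. With $z=1-4x$,

$$\phi(x)=\log2-\sum_{k\ge1}\frac{z^k}{2k(2k-1)},\qquad x\phi'(x)=\frac12-\sum_{k\ge1}\frac{z^k}{4k^2-1}.$$

So $\phi$ is increasing and concave, and $x\phi'(x)$ is increasing. It follows that $\psi(x)=\phi(x)-\phi((1-e)x)$ is nondecreasing.

For each value $q$ of $Q_u$, the variable $\mathbb 1(Q_u=q)\xi_u$ is a score of the form (3). Conditioning on $(\mathcal F_u,\mathbf y)$ retains at least as much of its variance as conditioning on $\mathbf y$. Hence $\mathbb E[(\hat Q_u-q)^2\mid Q_u=q]\ge e\,q(1-q)$, or equivalently

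$$\mathbb E[\hat Q_u(1-\hat Q_u)\mid Q_u=q]\le(1-e)q(1-q).$$

By concavity of $\phi$, each term in (S.1) is at least

$$\mathbb E\,\psi(Q_u(1-Q_u))\ge\psi(\delta(1-\delta))=h(\delta)-h(t_e),$$

where $t_e\in[0,\delta]$ solves $t_e(1-t_e)=(1-e)\delta(1-\delta)$. Choosing $m$ to attain $\Gamma$ gives $\Gamma\{h(\delta)-h(t_e)\}\le\log2-h(\delta)$. By (6), this says $e\le\Psi_\delta(\Gamma)$. ∎

### S.1.2 Proof of Theorem 1(b)

We use two standard coding theorems.

- **(F1)** Let $0<t'<\delta$ and $\rho_0>h(\delta)-h(t')$. For all large $b$, there is a map from $\{0,1\}^b$ to itself with at most $e^{\rho_0b}$ values that changes, on average, at most $t'b$ of $b$ independent Bernoulli($\delta$) bits (Cover and Thomas, 2006, Chapter 10).
- **(F2)** For each rate below $\log2-h(\delta)$ there is $\kappa>0$ such that, for all large $K$, some binary code of length $K$ and at least that rate has maximal error probability at most $e^{-\kappa K}$ under independent Bernoulli($\delta$) errors (Gallager, 1968, Section 5.6).

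In (F2) we write codewords with symbols $\pm1$, and we may take the code to be closed under negation. To see this, start from a slightly higher rate, append a small fixed fraction of symbols $+1$ to every word, and add the negated words. The decoder finds the sign by a majority vote on the appended symbols.

Let $t$ be as in (6). Choose $t'\in(t,\delta)$ and $v_0>t'(1-t')$ such that

$$1-\frac{v_0}{\delta(1-\delta)}\ge\Psi_\delta(\gamma)-\frac\varepsilon2.$$

Since $t'>t$, there is $\rho$ with $h(\delta)-h(t')<\rho<\{\log2-h(\delta)\}/\gamma$.

**Step 1: a summary of the noise.** Let $N$ be a vector of $K$ independent Bernoulli($\delta$) bits. We claim that for large $K$ there is a function $W(N)$ with at most $e^{\rho K}$ values such that

$$\mathbb E\,\mathrm{Cov}(N\mid W)\preceq v_0I.\tag{S.2}$$

Moreover, $W$ consists of the first bit and a function of the other bits.

For a block of $b$ bits, record the output of (F1), with $\rho_0<\rho$, and the number of ones. Let $\Sigma$ be the expected conditional covariance of the block given this record. Then $\Sigma\mathbf 1=0$. Estimating each bit by $t'$ or $1-t'$, according to its coded value, shows that $\operatorname{tr}\Sigma\le bt'(1-t')$. The average of $\Sigma$ over all permutations of the block is therefore

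$$\frac{\operatorname{tr}\Sigma}{b-1}\Big(I-\frac{\mathbf 1\mathbf 1^\top}{b}\Big).$$

Fix $b$ so large that this matrix is strictly below $v_0I$ and $\rho_0+b^{-1}\log(b+1)<\rho$.

Now set aside the first bit of $N$. Use a fixed number of further bits as a seed, which selects a permutation of $b$ objects with a law as close to uniform as needed. Split the other bits into blocks, apply this permutation to each block, and record the blocks as above. Record the first bit, the seed and any leftover bits exactly. The blocks are independent given $W$, so (S.2) holds. The number of values is at most $e^{\rho K}$ for large $K$.

**Step 2: the network.** Each unit is $X_u=c_u(1-2N_u)$, where the $N_u$ are independent Bernoulli($\delta$) bits and $c_u\in\{-1,1\}$ is a function of the layer above. In the top layer, $c_u=1$ and the message is empty.

For $m<D$, the vector $(c_u)_{u\in V_m}$ is computed from layer $m+1$ in three stages:

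1. Decode the message of layer $m+1$.
2. Compare that layer with the decoded codeword to estimate its noise vector, and append the summary $W$ of the estimate to the message.
3. Encode the longer message by a code from (F2), of length $K_m$ and rate $\rho\gamma$.

There are at most $e^{\rho\bar K_{m+1}}\le e^{\rho\gamma K_m}$ messages, so the encoding is possible. We give opposite codewords to two messages that differ only in the first bit of the newest summary. All tables take values $\pm(1-2\delta)$.

Let $F$ be the event that decoding fails in some layer, including layer $0$. By (2), $K_m\ge(D-m+1)K_*/(1+\gamma)$. So

$$\mathbb P(F)\le\pi:=\sum_{j\ge1}e^{-\kappa jK_*/(1+\gamma)},$$

which does not depend on $D$ and tends to zero as $K_*\to\infty$.

**Step 3: efficiency.** Let $\mathbf W=(W_0,\dots,W_D)$ collect the summaries of the true noise vectors. For $u\in V_m$, let $c^*_u$ be the symbol obtained by encoding the true summaries $W_{m+1},\dots,W_D$. Outside $F$, we have $c=c^*$, and $\mathbf W$ equals a fixed function $\hat{\mathbf W}(\mathbf y)$.

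Every score (3) has the form $S=\sum_ua_u(c_u)(N_u-\delta)$. Define $S^*$ in the same way with $c^*$ in place of $c$. Normalize so that $\sum_u\max a_u^2=1$, where each maximum is over the possible values of $c_u$.

Below the top layer, the choice of opposite codewords gives $\mathbb P(c_u=\pm1)\ge\delta-\pi$. So for small $\pi$, $\mathbb ES^2$ is bounded below by a constant depending on $\delta$. Both $S$ and $S^*$ are sums of bounded martingale differences, so Azuma's inequality bounds their fourth moments by an absolute constant. Hence $\mathbb ES^{*2}\le\mathbb ES^2+O(\sqrt\pi)$.

Put $g(\mathbf W)=\mathbb E[S^*\mid\mathbf W]$. Given $\mathbf W$, the noise vectors of different layers are independent. The coefficients in layer $m$ are independent of $W_m$. So (S.2) gives

$$\mathbb E\{S^*-g(\mathbf W)\}^2\le\frac{v_0}{\delta(1-\delta)}\,\mathbb ES^{*2}.$$

Let $\hat S$ be $g(\hat{\mathbf W}(\mathbf y))$ truncated at $\pm\pi^{-1/4}$. Then $S-\hat S=S^*-g(\mathbf W)$ outside the event $F\cup\{|g(\mathbf W)|>\pi^{-1/4}\}$. By the fourth-moment bounds, this event has probability $O(\pi)$ and contributes $O(\sqrt\pi)$ to $\mathbb E(S-\hat S)^2$. Therefore

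$$\mathbb E\{S-\mathbb E[S\mid\mathbf y]\}^2\le\mathbb E(S-\hat S)^2\le\Big\{\frac{v_0}{\delta(1-\delta)}+O(\sqrt\pi)\Big\}\,\mathbb ES^2,$$

uniformly over scores. Taking $K_*$ large completes the proof. ∎

### S.1.3 Proof of Theorem 2

Constants, including those in $O(\cdot)$ and in the word "bounded", depend only on $\delta$ and $\Lambda$. A prime refers to $\theta'$, and conditional expectations are defined through the transition kernels. To prove that a bounded quantity is $O(\epsilon)$, we may assume that $\epsilon$ is small.

In either network, generate each $X_w$ from its parents and an independent uniform variable $\omega_w$. Pure descendants are always taken in the graph of $\theta$.

**Lemma 1.** *There are bounded functions $Z_v$ of $\mathbf y$, for $v\in G$, such that:*

*(a) $\mathbb E_\theta[Z_v\mid X_v]=X_v$.*

*(b) In either network, $Z_v$ is a function of $X_v$ and of the $\omega_w$ at service units that are pure descendants of $v$.*

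*(c) In either network, with $X_v$ held fixed, changing one $\omega_w$ changes $Z_v$ by at most $\mathbf H_{vw}$. Here $\mathbf H$ is a nonnegative matrix of bounded operator norm.*

*Proof.* Choose $\beta>1$ with $\rho^2:=\beta^2\Lambda/(1+\Lambda)<1$, and put $A=1/(1-\rho^2)$. Let $Z_v=X_v$ for observed $v$. We work upwards under $\theta$, maintaining (a) and

$$1+\mathrm{Var}(Z_v\mid X_v)\le A(1+R_v).\tag{S.3}$$

For latent $v$ and $u\in\mathcal A(v)$, put $c_{vu}=R_v\lambda_{vu}/(1+R_u)$. By (7),

$$\sum_uc_{vu}\lambda_{vu}=1,\qquad\sum_uc_{vu}^2(1+R_u)=R_v.$$

Given $X_v$, the $Z_u$ at its relays are independent, with variances at most $A(1+R_u)$. So $Y_v=\sum_uc_{vu}(Z_u-a_{vu})$ has conditional mean $X_v$ and conditional variance at most $AR_v$.

Let $\tilde Y_v$ be $Y_v$ truncated at $\pm M_0$, where $M_0=(1+A\Lambda)/(1-1/\beta)$. Truncation moves the conditional mean by at most $\mathbb E[Y_v^2\mid X_v]/M_0\le1-1/\beta$. Hence $\mathbb E[\tilde Y_v\mid X_v]=\alpha_0+\alpha_1X_v$ with $|\alpha_0|\le1$ and $\alpha_1\ge1/\beta$.

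Set $Z_v=(\tilde Y_v-\alpha_0)/\alpha_1$. This satisfies (a) and is bounded by $M_1=\beta(M_0+1)$. Its conditional variance is at most $\beta^2AR_v\le\rho^2A(1+R_v)$, which gives (S.3). Part (b) follows by induction, because service units have the same parents in both networks.

For (c), put $\mathbf L_{vu}=\beta|c_{vu}|$ for $u\in\mathcal A(v)$, and zero otherwise. Then $Z_v$ is $\mathbf L_{vu}$-Lipschitz in $Z_u$. The matrix with entries $\mathbf L_{vu}\sqrt{(1+R_u)/(1+R_v)}$ has rows with disjoint supports and norms at most $\rho$. Thus $\|\mathbf L^j\|\le\sqrt{1+\Lambda}\,\rho^j$.

Let $\mathbf N_{vw}=1$ if $w\ne v$ lies on a directed path from $v$ to one of its relays, and $\mathbf N_{vw}=0$ otherwise. Its row and column sums are bounded. So

$$\mathbf H=2M_1\sum_{j\ge0}\mathbf L^j\mathbf N=2M_1\mathbf N+\mathbf L\mathbf H$$

has bounded norm. If $\mathbf N_{vw}=1$, then (c) holds because $|Z_v|\le M_1$. Otherwise, changing $\omega_w$ leaves the values of the relays of $v$ unchanged, and (c) follows by induction. ∎

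Define a second proxy for $X_v$ by

$$T_v=(Z_{\ell(v)}-a_{v\ell(v)})/\lambda_{v\ell(v)}$$

for latent $v\in G$, and by $T_v=X_v$ for observed $v$. Again $\mathbb E_\theta[T_v\mid X_v]=X_v$. In either network, the pairs $(Z_u,T_u)$ in one layer are independent given the layer above. Each pair depends on that layer only through $X_u$.

A *window* is a set $U\subseteq G\cap V_m$ of bounded size. Put

$$\Phi_U=\bigotimes_{u\in U}(1,Z_u,T_u).$$

Let $\mathcal K_U$ be the convex hull of the values of $\mathbb E_\theta[\Phi_U\mid X_{V_{m+2}}]$, where layers above the top are empty. Define $\mathcal K_U'$ in the same way under $\theta'$, with the same function $\Phi_U$ of the data. Let $\epsilon_U$ be the Euclidean distance between the two hulls. Their nearest points have the following interpretation.

> $(\star)$ There are laws $\nu,\nu'$ for layer $m+1$ of the two networks under which the means of $\Phi_U$ differ by $\epsilon_U$. The law $\nu$ gives probability at least $\delta^j$ to each configuration of $j$ units. So does $\nu'$ if $\theta'$ is $\delta$-noisy.

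**Lemma 2.** *If each unit lies in boundedly many members of a family of windows, then $\sum_U\epsilon_U^2\le C\,\mathcal B(\theta,\theta')$.*

*Proof.* Put $\mathcal E=\sum_U\epsilon_U^2$. Let $k_U\in\mathcal K_U$ and $k'_U\in\mathcal K'_U$ be nearest points, and define

$$g_U=\langle k_U-k_U',\Phi_U-k'_U\rangle,\qquad g=\sum_Ug_U.$$

By convexity, for $U\subseteq V_m$, the mean of $g_U$ given $X_{V_{m+2}}$ is at least $\epsilon_U^2$ under $\theta$ and at most $0$ under $\theta'$. Subtract these conditional means from the $g_U$ and sum over $U$. Call the result $\mathcal M$ under $\theta$ and $\mathcal M'$ under $\theta'$. Then $g\ge\mathcal E+\mathcal M$ under $\theta$, and $g\le\mathcal M'$ under $\theta'$.

In either network, reveal the $\omega_w$ from the top down. The centred term for $U\subseteq V_m$ has zero martingale increments in layers $m+2$ and above. At a lower unit $w$, its increment is at most the largest change in $g_U$ caused by changing $\omega_w$.

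Let $U^*$ consist of $U$ and the anchors of its latent units. The function $g_U$ is $O(\epsilon_U)$, depends only on the $Z_v$ with $v\in U^*$, and is $O(\epsilon_U)$-Lipschitz in each. If $w\notin U^*\cup\mathrm{pa}(U)$, changing $\omega_w$ leaves $X_{U^*}$ unchanged, so Lemma 1(c) applies.

Put $\alpha_v=\sum_{U:\,v\in U^*}\epsilon_U$. The total increment at $w$ is at most a constant times

$$\sum_{U:\ w\in U^*\cup\,\mathrm{pa}(U)}\epsilon_U+(\alpha^\top\mathbf H)_w .$$

The overlaps, the degrees and $\|\mathbf H\|$ are bounded, so the squares of these bounds sum to $O(\mathcal E)$. By the Azuma–Hoeffding inequality, $\mathbb Ee^{-s\mathcal M}$ and $\mathbb E'e^{s\mathcal M'}$ are at most $e^{Cs^2\mathcal E}$ for $s>0$. Since $g$ is a function of $\mathbf y$, the Cauchy–Schwarz inequality gives

$$e^{-2\mathcal B}\le\mathbb Ee^{-sg}\;\mathbb E'e^{sg}\le e^{-s\mathcal E+2Cs^2\mathcal E}.$$

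Take $s=1/(4C)$. ∎

The next lemma turns small discrepancies in moments into small discrepancies in parameters.

**Lemma 3.** *Let $X_B$ be a vector of boundedly many signs, with any law $\nu'$. Let $T_w$, $w\in B$, be bounded variables such that $\mathbb E'[T_w\mid X_B]$ depends only on $X_w$. Put $I_x=\prod_{w\in B}(1+x_wT_w)/2$.*

*(a) Suppose each $v\in B$ has configurations $x^\pm$ as in (R3), numbers $\nu^\pm$ bounded below by a positive constant, and bounded variables $J^\pm$. Suppose that $J^+$, $J^-$ and the $T_w$ are independent given $X_B$, and that for all $x$,*

$$\mathbb E'[I_xJ^\pm]=\nu^\pm\mathbb 1(x=x^\pm)+O(\epsilon),\qquad\mathbb E'[I_xJ^+J^-]=O(\epsilon).$$

*Then each $v\in B$ has a sign $\sigma_v$ with $\mathbb E'[T_v\mid X_v]=\sigma_vX_v+O(\epsilon)$.*

*(b) Suppose $\mathbb E'[T_w\mid X_w]=X_w+O(\epsilon)$ for all $w$. Let $Y$ be bounded, and let $Y$ and the $T_w$ be independent given $X_B$. Suppose that*

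$$\mathbb E'I_x=\nu(x)+O(\epsilon),\qquad\mathbb E'[I_xY]=\nu(x)f(x)+O(\epsilon),$$

*where $\nu$ is bounded below by a positive constant. Then $\mathbb E'[Y\mid X_B=x]=f(x)+O(\epsilon)$.*

*Proof.* (a) Define $2\times2$ matrices by $M_w(x,x')=\mathbb E'[(1+xT_w)/2\mid X_w=x']$. Their columns sum to one. Put $M=\bigotimes_wM_w$ and $g^\pm(x')=\mathbb E'[J^\pm\mid X_B=x']$. Let $\mathbf e_x$ denote a coordinate vector, and take products of vectors entrywise. The hypotheses read

$$M(\nu'g^\pm)=\nu^\pm\mathbf e_{x^\pm}+O(\epsilon),\qquad M(\nu'g^+g^-)=O(\epsilon).$$

Sum the first two equations over all coordinates except $v$. This gives $M_vA_v=\mathrm{diag}(\nu^+,\nu^-)+O(\epsilon)$ for a bounded matrix $A_v$. So every $M_v$ has a bounded inverse. The columns $n_v^+,n_v^-$ of this inverse also sum to one.

Fix $v$ and invert $M$ to obtain

$$\nu'g^\pm=\nu^\pm\bigotimes_wn_w^{x_w^\pm}+O(\epsilon),\qquad\nu'g^+g^-=O(\epsilon).$$

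Multiply the first two identities and use the third, with $\nu'\le1$. This gives

$$\bigotimes_w\big(n_w^{x_w^+}n_w^{x_w^-}\big)=O(\epsilon).$$

For $w\neq v$, the factor is the square of a vector summing to one, so it has an entry at least $1/4$. Hence $n_v^+n_v^-=O(\epsilon)$.

Some entry of $n_v^+$ is at least $1/2$. The same entry of $n_v^-$ is then $O(\epsilon)$, and its other entry is $1+O(\epsilon)$. So the other entry of $n^+_v$ is $O(\epsilon)$. Thus $M_v^{-1}$, and hence $M_v$, is within $O(\epsilon)$ of a permutation matrix. This is the claim.

(b) Here $\mathbb E'I_x=\nu'(x)+O(\epsilon)$ and $\mathbb E'[I_xY]=\nu'(x)\,\mathbb E'[Y\mid X_B=x]+O(\epsilon)$. Compare with the hypotheses and divide by $\nu(x)$. ∎

**Calibration.** For a block $B$, let the window $U_B$ consist of its anchors and witnesses. Write each $J_v^\pm$ as a multilinear polynomial and substitute $Z_u$ for $X_u$. Call the result $\tilde J^\pm_v$. Its $\theta$-mean given $X_B$ is still $\mathbb 1(X_B=x^\pm)$.

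The products $I_x\tilde J_v^\pm$ and $I_x\tilde J_v^+\tilde J_v^-$ are bounded linear combinations of entries of $\Phi_{U_B}$. Under $\theta$ and $\nu$, their means are $\nu(x^\pm)\mathbb 1(x=x^\pm)$ and $0$. By $(\star)$ and Lemma 3(a), we can flip $\theta'$ so that

$$\eta_v:=\max_{x=\pm1}\big|\mathbb E'[T_v\mid X_v=x]-x\big|=O(\epsilon_{U_B}),\qquad v\in B.$$

The flip at $v$ affects no other $\eta_w$. Put $\eta_v=0$ for observed $v$. By Lemma 2,

$$\sum_{v\in G}\eta_v^2\le C\,\mathcal B(\theta,\theta').\tag{S.4}$$

**Tables of units that are not anchors.** Let $u\in G^\circ$ be such a unit. Put $B=\mathrm{pa}(u)\cup\mathrm{pa}'(u)$ and $U=\{u\}\cup\ell(B)$. Under $\theta$ and $\nu$, the means of $I_x$ and $I_xT_u$ are $\nu(x)$ and $\nu(x)f_u(x)$. Also $\mathbb E'[T_u\mid X_B]=f_u'+O(\eta_u)$. So $(\star)$ and Lemma 3(b) give

$$\|f_u-f'_u\|_\infty=O\Big(\epsilon_U+\eta_u+\sum_{v\in B}\eta_v\Big).$$

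**Tables of anchors.** Let $u=\ell(v)$ with $v$ in block $B$, and write $f'_u(x)=a'+\lambda'x$. Conditioning on $X_B$ shows that

$$\mathbb E'[\tilde J_v^\pm(T_u-a'-\lambda'T_v)]=O(\eta_u+\eta_v).$$

This statistic is a bounded linear combination of entries of $\Phi_{U_B}$. Under $\theta$ and $\nu$, its mean is $\nu(x^\pm)\{f_u(\pm1)-f'_u(\pm1)\}$. So $\|f_u-f_u'\|_\infty=O(\epsilon_{U_B}+\eta_u+\eta_v)$.

Square these bounds and sum over $u$. Each $\eta_v$ and each window is used boundedly often, and the windows have bounded overlap. Lemma 2 and (S.4) complete the proof of Theorem 2. ∎

We record one consequence. For a window $U$, put $\bar\epsilon_U=\epsilon_U+\sum_{u\in U}\eta_u$. Applying $(\star)$ to products of the $T_u$ shows that every bounded function $F$ satisfies

$$\mathbb E_\nu F(X_U)=\mathbb E'_{\nu'}F(X_U)+O(\bar\epsilon_U).\tag{S.5}$$

By Lemma 2 and (S.4), $\sum_U\bar\epsilon_U^{\,2}\le C\mathcal B$ for any family of bounded overlap.

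### S.1.4 Proof of Theorem 3

Put $\lambda=1-2\delta$, $r=\gamma/(1+\gamma)$ and $b=\lceil8/\lambda^2\rceil$. Choose a power of two $k$ and an odd integer $L\ge3$ so large that $4Le^{-L\lambda^2/2}\le1$ and

$$\kappa:=\Big(1+\frac{2+\log_2k}{k}\Big)r+\sum_{j\ge L}L\,b^{j/L}r^j<1.$$

This is possible because, for large $L$, the series equals $Lbr^L/(1-b^{1/L}r)$, which tends to zero.

Put $\zeta=(1-\kappa)/\{2(1+\gamma)\}$. Choose an integer $s\ge3/\zeta$, and put $g=s3^{s-1}$ and $K_*=(k+g)/\zeta$.

**Step 1: the components.**

- A *copy* of $v$ is a pure child with table $\lambda x_v$.
- A *cable* from $v$ has $L-1$ consecutive layers of $L$ units, followed by one end unit. Its first layer consists of copies of $v$. Every later unit has the preceding $L$ units as parents, and its table is $\lambda$ times their majority.
- A *grid* has $g$ parentless fair units, indexed by the axis-parallel *lines* of $\{1,2,3\}^s$, and $3^s$ children, indexed by its *points*. The parents of a point are the $s$ lines through it. Its table is $\lambda$ times their average.

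By Hoeffding's inequality, each layer of a cable reverses the majority with probability at most $e^{-L\lambda^2/2}$. So the end unit $u$ has $\lambda_{vu}\ge\lambda(1-2Le^{-L\lambda^2/2})\ge\lambda/2$.

**Step 2: the network.** Every latent unit other than a line is called a *carrier*. We build from the top down.

Each carrier receives a copy as its anchor. The carriers of each layer are split into blocks of sizes between $k$ and $2k-1$.

A block $B$ receives $2+\log_2k$ witnesses with parent set $B$. The single witness in $U^+$ has table $\lambda$ at the all-ones configuration and $-\lambda$ elsewhere. For $U^-$, give the units $v\in B$ distinct labels $z(v)\in\{-1,1\}^{1+\log_2k}$, none identically $-1$. The $j$th witness $u_j$ has table $\lambda z_j(v)$ if $v$ is the only unit of $B$ with value $-1$. Its table is $-\lambda$ at all other configurations. If $u_0$ is the witness in $U^+$, then (R3) holds with

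$$J_v^+=\frac{1+X_{u_0}/\lambda}{2},\qquad J_v^-=\prod_{j\ge1}\frac{1+z_j(v)X_{u_j}/\lambda}{2}.$$

The relays of a carrier $v\in V_m$ are assigned as follows. Some of the new units are designated *junctions*.

1. If $m\le L$, the only relay of $v$ is its anchor.
2. If $m>L$ and $v$ is not a junction, follow anchors for $L-1$ steps and give the unit reached one more copy. This copy is a junction and is the only relay of $v$.
3. If $m>L$ and $v$ is a junction, attach $b$ disjoint cables to $v$. Their end units are junctions and are the relays of $v$.

Every unit created in a latent layer, including each cable unit and grid point, is itself a carrier and is treated by these rules.

Let $n'_m$ be the number of units that the higher layers require in layer $m$. For $m\ge1$, fill the remaining places with the lines of complete grids and with between $k$ and $k+g-1$ parentless fair carriers. Fill the remaining places in layer $0$ with parentless fair units.

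**Step 3: there is enough room.** We show by downward induction that

$$n_m'+k+g\le\frac{\bar K_m}{1+\gamma}.\tag{S.6}$$

By (2), the right side is at most $K_m$, so the filling is possible. The left side also bounds the number $n_m$ of carriers in layer $m$.

Consider the junction created for a carrier by rule 2, with all the cables and junctions that follow from it by rule 3. They occupy no place in the first $L-1$ layers below the carrier. They occupy at most $Lb^{j/L}$ places in the $j$th layer below it, for $j\ge L$. Each grid has $3/s$ points per line. Hence

$$n'_m\le\Big(1+\frac{2+\log_2k}{k}\Big)n_{m+1}+\sum_{j\ge L}Lb^{j/L}n_{m+j}+\frac{3K_{m+1}}{s}\le\Big(\frac{\kappa}{1+\gamma}+\zeta\Big)\bar K_m,$$

by the induction hypothesis and (2). Since $k+g\le\zeta\bar K_m$, we obtain (S.6).

**Step 4: carriers and observed units.** Let $G$ be the set of these units. Degrees are bounded in terms of $k,L,b,s$, and no unit is a relay of two units.

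Under rule 1, $R_v\le R_*:=L\lambda^{-2L}$. Under rule 3, we have $b(\lambda/2)^2\ge2$, so induction gives $R_v\le(1+R_*)/2\le R_*$. Under rule 2, $R_v\le(1+R_*)\lambda^{-2L}$.

Thus $G$ is $\Lambda$-readable with $\Lambda=\Lambda(\delta,\gamma)$. For any $\theta'$ on the same graph, Theorem 2 controls all tables except those of lines and points.

**Step 5: grids.** Let $U$ be the set of points of one grid, and put $\epsilon=\bar\epsilon_U$. Lines have no parents, so (S.5) holds for the actual laws of $X_U$ in the two networks. Put $Y_u=sX_u/\lambda$.

Let $u_1,u_2,u_3$ be the points on a line $v$. They share no other parent, so in both networks they are independent given $X_v$. Under $\theta$, $\mathbb E[Y_{u_i}\mid X_v]=X_v$. Apply Lemma 3(a) with

$$B=\{v\},\qquad T_v=Y_{u_1},\qquad J^+=\frac{1+Y_{u_2}}2,\qquad J^-=\frac{1-Y_{u_3}}2,$$

and then with the points permuted. This gives $\mathbb E'[Y_{u_i}\mid X_v]=\sigma_iX_v+O(\epsilon)$. The three signs agree because $\mathbb E[Y_{u_i}Y_{u_j}]=1$ for $i\neq j$. Flip $v$ to make them positive. Then $f'_v=\mathbb E'X_v=O(\epsilon)$, while $f_v=0$.

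Now let $u$ be a point, and let $B$ be the set of lines through it. Choose another point $u(v)$ on each $v\in B$. Two chosen points differ in two coordinates, so they share no line. Each $u(v)$ shares only the line $v$ with $u$. Lemma 3(b) therefore applies with $T_v=Y_{u(v)}$ and $Y=X_u$. It gives $\|f_u-f'_u\|_\infty=O(\epsilon)$.

The grids are disjoint, so the squares of these errors sum to $O(\mathcal B)$. This proves (5). ∎

### S.1.5 Proof of Theorem 4

Identify matched units, and let $G$ be the set of them. By (8), pure children have $|\lambda_{vu}|\ge1/\Lambda$. As in Example 1, $G$ is $2\Lambda$-readable in $\theta$, and its service units have the same parents in $\theta'$. Theorem 2 gives part (b).

Let $v$ be a unit in layer $m+1$ of either network. Superpose the two graphs between layers $m$ and $m+1$, identifying matched units in layer $m$ only. Let $U(v)$ be the set of layer-$m$ units within distance five of $v$. These sets have bounded size and bounded overlap.

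**Claim.** *There is a constant $\epsilon_0>0$ such that $v$ is matched whenever $U(v)\subseteq G$ and $\epsilon:=\bar\epsilon_{U(v)}\le\epsilon_0$.*

We use only (S.5) and regularity. Both are symmetric in the two networks, so we may assume that $v$ belongs to $\theta$.

Let $A$ and $A'$ be events for layer $m+1$ of $\theta$ and $\theta'$. Call them *linked at* $u\in U(v)$ if some bounded affine function of $X_u$ has conditional mean $\mathbb 1_A+O(\epsilon)$ in $\theta$ and $\mathbb 1_{A'}+O(\epsilon)$ in $\theta'$. Such events depend only on the parents of $u$, and their complements are linked too.

Take boundedly many pairs linked at distinct units. By (S.5), the two intersections have probabilities within $O(\epsilon)$ of each other. By $(\star)$, a nonempty intersection has probability bounded below. So for small $\epsilon$, one intersection is empty exactly when the other is. We call this the *transfer rule*.

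*Step 1.* Let $u_1,u_2$ be pure children of $v$. Let $I_i$ be the affine function of $X_{u_i}$ with conditional mean $\mathbb 1(X_v=1)$ in $\theta$, and let $g_i$ be its conditional mean in $\theta'$.

Put $B'=\mathrm{pa}'(u_1)\cup\mathrm{pa}'(u_2)$. Each unit of $B'$ has a pure child in $\theta'$ other than $u_1,u_2$. A product $H_x$ of affine functions of these children has conditional mean $\mathbb 1(X_{B'}=x)$ in $\theta'$.

In $\theta$, conditional independence gives $\mathbb E_\nu[(I_1-I_2)H_x]=\mathbb E_\nu[I_1(1-I_2)H_x]=0$. By (S.5) and the lower bound on $\nu'$,

$$g_1-g_2=O(\epsilon),\qquad g_1(1-g_2)=O(\epsilon).$$

So $g_1$ and $g_2$ are within $O(\epsilon)$ of the indicator of one event $A'$. Varying $u_2$ shows that $\{X_v=1\}$ and $A'$ are linked at every pure child of $v$.

By the transfer rule, neither $A'$ nor its complement is empty. Each $g_i$ is an affine function of $f'_{u_i}$ with slope at least $1/2$ in absolute value. So (8) shows that $A'$ or its complement is a subcube $\{X_S=x^*\}$. Here $S\neq\emptyset$ is the parent set in $\theta'$ of every pure child of $v$.

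*Step 2.* Let $A$ be whichever of the events $\{X_v=\pm1\}$ is linked with this subcube. For each $w\in S$, apply Step 1 with the networks exchanged. All units needed lie in $U(v)$. This links $\{X_w\ne x_w^*\}$ with an event $E_w$ of $\theta$, which is a proper subcube or the complement of one. The links can be taken at distinct units. By the transfer rule,

$$\bigcup_{w\in S}E_w=A^c,\qquad\bigcap_{w\in S}E_w\ne\emptyset,$$

and $E_w\ne A^c$ for every $w$ if $|S|\ge2$.

Suppose $|S|\ge2$. Each $E_w$ lies strictly inside the half-cube $A^c$. So it is a subcube that fixes $v$ and at least one other coordinate. Take a point of $\bigcap_wE_w$ and reverse every coordinate except $v$. The new point lies in $A^c$ but in no $E_w$, which is a contradiction.

Hence $S=\{w\}$ and $E_w=A^c$. By Step 1 in both directions, $v$ and $w$ have the same pure children. This proves the claim.

Let $q$ be the number of latent units $v$, over all layers of both networks, with $U(v)\subseteq G$ and $\bar\epsilon_{U(v)}>\epsilon_0$. The bound after (S.5) gives $q\le C\mathcal B$. Let $b_m$ count the unmatched units in layer $m$. By the claim,

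$$b_0=0,\qquad b_{m+1}\le Cb_m+q.$$

This proves (a), after enlarging $C$. If $\mathcal B$ is small enough, the integer $q$ is zero and all units are matched. Part (b) then makes the tables close. By (8), every parent changes its child's table by at least $2/\Lambda$ at some configuration, so the parent sets coincide. This proves (c). ∎

### S.1.6 Proof of Theorem 5

We use the testing method (Ghosal et al., 2000). Divide the range of each table entry into $\lceil\sqrt n\rceil$ equal intervals. This partitions the parameter space into cubes of equal prior mass. Choose a point $\theta_j$ in cube $j$, with $\theta_0$ in cube $0$, and put $d_j=d(\theta_0,\theta_j)$. Let $\bar P_j$ be the law of the sample averaged over cube $j$, and let $\pi_j$ be the posterior mass of that cube.

For $\theta,\theta'$ in one cube, the factorization of the complete-data law and the data-processing inequality give

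$$\sum\frac{(P_\theta^n)^2}{P^n_{\theta'}}\le(1+C/n)^{nM}\le e^{CM}.\tag{S.7}$$

By convexity, either law may be replaced by the average over the cube.

The likelihood-ratio test gives an event $A_j$ with $P^n_{\theta_0}(A_j)+P^n_{\theta_j}(A_j^c)\le e^{-n\mathcal B(\theta_0,\theta_j)}$. Since $\pi_j\le\min(1,\bar P_j/\bar P_0)$, two uses of the Cauchy–Schwarz inequality with (S.7), followed by (5), give

$$\mathbb E_{\theta_0}\pi_j\le e^{CM}\{\bar P_0(A_j)+\bar P_j(A_j^c)\}^{1/2}\le e^{C'M-2cnd_j^2}$$

for a constant $c>0$.

There are at most $2^M$ sets of flips and at most $2^\Lambda M$ coordinates. A Gaussian sum in each coordinate therefore gives $\sum_je^{-cnd_j^2}\le e^{CM}$. Hence $\mathbb E_{\theta_0}\sum_j\pi_je^{cnd_j^2}\le e^{CM}$, and Jensen's inequality yields $\mathbb E_{\theta_0}\sum_j\pi_jd_j^2\le CM/n$. Each cube has squared diameter $O(M/n)$, so the result follows. ∎

## References

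Allman, E. S., Matias, C., and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37:3099–3132.

Barnes, L. P., Han, Y., and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research*, 21.

Barnes, L. P. and Özgür, A. (2021). Fisher information and mutual information constraints. *IEEE International Symposium on Information Theory*.

Bhaskara, A., Charikar, M., and Vijayaraghavan, A. (2014). Uniqueness of tensor decompositions with applications to polynomial identifiability. *Conference on Learning Theory*.

Clancy, D., Lyu, H., and Roch, S. (2025). Likelihood landscape of binary latent model on a tree. arXiv:2501.17622.

Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*, second edition. Wiley.

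Dempster, A. P., Laird, N. M., and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society, Series B*, 39:1–38.

Evans, W., Kenyon, C., Peres, Y., and Schulman, L. J. (2000). Broadcasting on trees and the Ising model. *Annals of Applied Probability*, 10:410–433.

Evans, W. and Schulman, L. J. (1999). Signal propagation and noisy circuits. *IEEE Transactions on Information Theory*, 45:2367–2373.

Feldman, J. and Gu, Y. (2026). Identifiable Bayesian deep generative copulas with unknown layer widths for data with arbitrary marginal distributions. arXiv:2605.27523.

Gallager, R. G. (1968). *Information Theory and Reliable Communication*. Wiley.

Ghosal, S., Ghosh, J. K., and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Annals of Statistics*, 28:500–531.

Gu, Y. (2022). Blessing of dependence: identifiability and geometry of discrete models with multiple binary latent variables. arXiv:2203.04403.

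Gu, Y. and Dunson, D. B. (2023). Bayesian Pyramids: identifiable multilayer discrete latent structure models for discrete data. *Journal of the Royal Statistical Society, Series B*, 85:399–426. arXiv:2101.10373.

Kesten, H. and Stigum, B. P. (1966). Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Annals of Mathematical Statistics*, 37:1463–1481.

Kruskal, J. B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications*, 18:95–138.

Lee, S. and Gu, Y. (2025). Deep Discrete Encoders: identifiable deep generative models for rich data with discrete latent layers. arXiv:2501.01414.

Makur, A., Mossel, E., and Polyanskiy, Y. (2020). Broadcasting on random directed acyclic graphs. *IEEE Transactions on Information Theory*, 66:780–812.

Mossel, E. (2004). Phase transitions in phylogeny. *Transactions of the American Mathematical Society*, 356:2379–2404.

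Neal, R. M. (1992). Connectionist learning of belief networks. *Artificial Intelligence*, 56:71–113.

Roch, S. and Sly, A. (2017). Phase transition in the sample complexity of likelihood-based phylogeny inference. *Probability Theory and Related Fields*, 169:3–62.

von Neumann, J. (1956). Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, 43–98. Princeton University Press.

Zhang, W., Wang, Y., and Gu, Y. (2026). Discrete causal representation learning. arXiv:2603.25017.
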